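# Betting on Disagreement: The Full Advantage in the Helper-AI Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-view decision process, a helper who knows the true transition kernel commits to a policy, and a partner with the same rewards but a wrong kernel best responds. Dimitrakakis, Parkes, Radanovic and Tylkin gave a lower bound on the advantage the helper gains from knowing the partner's model. Their bound leaves the partner's mistakes in place and becomes vacuous as the horizon $H=1/(1-\gamma)$ grows. We prove a general bound that contains theirs and allows the mistakes to be corrected. In almost every game, the helper recovers the *entire* distance to the jointly optimal value, up to a shortfall exponentially small in $H$. Under recurrence and non-degeneracy assumptions, we determine the shortfall of the best commitment up to constant factors. It is $0$, $\Theta(H^{1+\beta}e^{-\kappa H})$ or $\Theta(1)$, with explicit $\beta$ and $\kappa$.

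## 1 Introduction

It is an old observation that disagreement has its uses [Twain, 1894]:

> *It were not best that we should all think alike; it is difference of opinion that makes horse-races.*

Consider an automated car whose passenger overestimates the danger of the fast lane and takes the wheel whenever the car enters it. The car can propose a wager: it will use the fast lane, but if the ride goes as badly as the passenger predicts, it will drive her way from then on. The passenger expects to win soon, so she accepts. The car knows that she will almost never win.

Dimitrakakis et al. [2017] model such situations as *multi-view decision processes*. Their main theorem bounds from below the advantage of the helper's best commitment over a naive one that ignores the partner's error. Its proof perturbs the naive policy so slightly that the partner's response does not change. It can therefore certify at most the gain $\Delta$ from adapting to that response. The distance $\Gamma$ from the naive value to the jointly optimal value can be far larger.

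We show that wagers close this gap. The helper runs a sequential test of its own model against the partner's, and promises to adopt the partner's favourite policy if the test decides for the partner. Theorem 1 turns this into an explicit bound for any discount factor, with no recurrence assumption. The earlier theorem follows from a special case, with its loss term divided by four.

We then consider long horizons. If no mistake is irreversible and the partner believes that the helper's cooperation matters, the advantage is $\Gamma-O(1)$ (Theorem 2), while $\Gamma$ can be of order $H$. Theorem 3 gives the exact order of the shortfall, with a lower bound against all history-dependent commitments. Generically the shortfall is exponentially small. This holds even if the partner believes that the optimal joint policy is worse than what she can guarantee on her own.

### 1.1 Related work

*Stackelberg stochastic games* have mostly been studied algorithmically. Kudo and Akimoto [2024] prove a policy improvement theorem for stationary leaders, and Dibangoye et al. [2025] give a dynamic program for history-dependent ones. Yılmaz et al. [2026] consider a principal with the true kernel and an agent with a wrong one, where the principal's instrument is a payment. Our helper has no payments. To our knowledge, Theorem 1 of Dimitrakakis et al. [2017] has remained the best quantitative bound on its advantage.

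In *folk theorems* [Dutta, 1995], threats sustain behaviour that gives a player more than her minimax value. Lemma 1, Theorem 1(a) and Theorem 3(i) are this standard argument. Our contribution concerns behaviour that the partner values *below* her minimax value. Statistical tests in repeated games usually monitor hidden actions [Radner, 1985], and the inefficiency then typically decays as a power of $1-\gamma$ [Sugaya and Wolitzky, 2025]. Frick et al. [2023] obtain rates exponential in the amount of data for a static contracting problem.

That *different beliefs invite bets* is well known [Eliaz and Spiegler, 2007, Adrian and Westerfield, 2009]. In exchange economies, efficient allocations track the likelihood ratio of the agents' beliefs [Blume and Easley, 2006], and Beker and Espino [2015] add participation constraints. We borrow this idea, and settle the bets through future play. Our tests are the CUSUM rule of Page [1954] and the sequential test of Wald [1945]. The delay and false-alarm estimates follow Lorden [1971], and the change of measure in our lower bound is in the spirit of Lai [1998].

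**Paper organization.** Section 2 describes the setting and gives the general bound. Section 3 treats long horizons, and Section 4 works through an example. Section 5 concludes. The longer proofs are in Appendix A.

## 2 The Setting and Basic Properties

**Definition 1** (Multi-view decision process). *An MVDP has a helper $\mathscr P_1$, a partner $\mathscr P_2$, a finite state set $\mathcal S$, and finite action sets $\mathcal A_1,\mathcal A_2$ with $|\mathcal A_2|\ge2$. It also has a starting distribution $\sigma$, a reward $\rho:\mathcal S\to[0,1]$, a discount factor $\gamma\in(0,1)$, and two transition kernels. The kernel $\mu_1$ is the true one, and $\mathscr P_2$ believes $\mu_2$. A policy maps each history of states and joint actions to a distribution over the agent's actions. The payoffs of a joint policy $\pi=(\pi_1,\pi_2)$ are*
$$u_i(\pi)=\mathbb E_i^\pi\sum_{t\ge0}\gamma^t\rho(s_t),\qquad s_0\sim\sigma,$$
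*where $\mathbb E_i$ denotes expectation under $\mu_i$.*

We write $H=1/(1-\gamma)$, and $V_i^\pi(s)$ for the payoff from state $s$. For a function $F$ on states, $\operatorname{sp}F=\max F-\min F$ and $\mu_iF(s,a)=\sum_{s'}\mu_i(s'\mid s,a)F(s')$. The latter is averaged when the action is random. Logarithms are natural.

### 2.1 Stackelberg setting

The helper commits to $\pi_1$. A *response* is a policy of $\mathscr P_2$ that is optimal under $\mu_2$ after every history.[^1] Let $u_1^{\rm St}(\pi_1)$ be the infimum of $u_1(\pi_1,\pi_2)$ over responses, and let $u_1^*=\sup_{\pi_1}u_1^{\rm St}(\pi_1)$. Let $\bar\pi$ be a deterministic stationary joint policy that is optimal under $\mu_1$ from every state, and let $\bar u=u_1(\bar\pi)$. The *naive* commitment is $\bar\pi_1$.

**Definition 2** (Advantage). *The advantage, the full advantage and the shortfall are*
$$\mathrm{Adv}=u_1^*-u_1^{\rm St}(\bar\pi_1),\qquad \Gamma=\bar u-u_1^{\rm St}(\bar\pi_1),\qquad L=\Gamma-\mathrm{Adv}=\bar u-u_1^*\ge0.$$

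To state the earlier bound, let $\hat\pi_2$ be a worst response to $\bar\pi_1$, and let $\hat\pi_1$ be optimal against $\hat\pi_2$ under $\mu_1$. Take both deterministic and stationary. Put
$$\Delta=u_1(\hat\pi_1,\hat\pi_2)-u_1(\bar\pi_1,\hat\pi_2)\le\Gamma,\qquad \delta=u_2(\bar\pi_1,\hat\pi_2)-\max_{\pi_2\ne\hat\pi_2}u_2(\bar\pi_1,\pi_2),$$
where the maximum is over deterministic stationary policies. For stationary helper policies, define
$$\|\pi_1-\pi_1'\|_{\mu_i}=\max_s\Big(\|\pi_1(\cdot|s)-\pi_1'(\cdot|s)\|_1\max_{a_1,a_1',b}\|\mu_i(\cdot|s,a_1,b)-\mu_i(\cdot|s,a_1',b)\|_1\Big),$$
and let $d_i=\|\bar\pi_1-\hat\pi_1\|_{\mu_i}$. For $\Delta>0$ and $d_2>0$, Theorem 1 of Dimitrakakis et al. [2017] reads[^2]
$$\mathrm{Adv}\ \ge\ \min\Big\{\Delta,\ \Delta-\gamma H^2d_1+\frac{\delta}{2}\frac{d_1}{d_2}\Big\}.\tag{2.1}$$
We have $\Delta,\delta\le H$, and in a fixed game $d_1$ and $d_2$ take finitely many positive values. So the right side is negative for all large $H$.

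Our commitments use the best and the worst that the helper can offer, as $\mathscr P_2$ sees it:
$$W(s)=\max_\pi V_2^\pi(s),\qquad M(s)=\min_{\pi_1}\max_{\pi_2}V_2^\pi(s).$$
A deterministic stationary joint policy $\pi^+$ attains $W$. By Shapley [1953], $\mathscr P_2$ has a stationary policy that guarantees $M$, and $\mathscr P_1$ has a stationary policy $\pi_1^-$ against which the optimal value of $\mathscr P_2$ is $M$.

A *plan* is a joint policy with deterministic $\pi_2$, together with a stopping time from which it coincides with $\pi^+$. We call this time, which may be infinite, the *concession*.

**Lemma 1.** *Suppose that at every history before the concession along which $\mathscr P_2$ has followed the plan, the plan's continuation value under $\mu_2$ strictly exceeds $\rho(s)+\gamma\mu_2M(s,\pi_1,b)$ for each unprescribed action $b$. (A value above $1+\max M$ suffices.) Then $\mathscr P_1$ has a commitment under which, for every response, both agents follow the plan until the concession.*

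*Proof.* The helper follows the plan and plays $\pi_1^+$ forever after the concession. If $\mathscr P_2$ deviates before the concession, the helper plays $\pi_1^-$ forever instead. Assign the value $W(s)$ to histories after the concession, $M(s)$ to histories after a punished deviation, and the plan's value to the rest. This bounded function solves the Bellman optimality equation of $\mathscr P_2$, so it is her optimal value. Before the concession, the prescribed action is the only maximizer. ∎

### 2.2 Optimality

A *target* is a stationary joint policy $\pi$ with deterministic $\pi_2$. Its potential advantage is $\Delta_\pi=u_1(\pi)-u_1^{\rm St}(\bar\pi_1)$. Thus $\Delta_{(\hat\pi_1,\hat\pi_2)}=\Delta$ and $\Delta_{\bar\pi}=\Gamma$. We need to measure what $\mathscr P_2$ thinks she gains by refusing a target, what she thinks she gains by winning the wager, and how fast she expects to be proved right.

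**Definition 3** (Temptation and prize). *For a target $\pi$, these are*
$$N=\max_{s,\ b\ne\pi_2(s)}\big[\rho(s)+\gamma\mu_2M(s,\pi_1,b)-V_2^\pi(s)\big],\qquad G=\min_s\big[W(s)-V_2^\pi(s)\big].$$

**Definition 4** (Evidence). *A target $\pi$ has evidence $(K,B)$, where $K>0$, if there are real functions $f(s,a,s')$ and $\psi(s)$ with $B=\max f+\operatorname{sp}\psi$ such that, for all $s$ and $a$,*
$$\sum_{s'}\mu_1(s'\mid s,a)e^{f(s,a,s')}\le1,\qquad \mathbb E_2^\pi\big[f(s_0,a_0,s_1)+\psi(s_1)\mid s_0=s\big]\ge K+\psi(s).$$

The main example is $f=\log(\mu_2/\mu_1)$, for which $K$ is the relative entropy per step between the two models along $\pi$.

**Theorem 1** (Advantage over the naive policy). *In any MVDP, the following hold for every target $\pi$.*

*(a) If $N<0$, then $\mathrm{Adv}\ge\Delta_\pi$.*

*(b) If $0\le N<G$ and $\pi$ has evidence $(K,B)$, then*
$$\mathrm{Adv}\ \ge\ \Delta_\pi-\gamma H^2e^{B}\Big(\frac NG\Big)^{K/\log(1/\gamma)}.\tag{2.2}$$

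The commitment behind (b) stores one number. It starts from $Z_0=0$, updates
$$Z_{t+1}=\max\{0,\ Z_t+f(s_t,a_t,s_{t+1})\},\tag{2.3}$$
and concedes when $Z_t$ reaches a threshold.

Part (a), restricted to targets that keep the response $\hat\pi_2$, already implies (2.1).

**Corollary 1.** *If $\Delta>0$ and $d_2>0$, then $\mathrm{Adv}\ge\min\big\{\Delta,\ \Delta-\tfrac14\gamma H^2d_1+\tfrac\delta2\tfrac{d_1}{d_2}\big\}$.*

The main improvement comes from (b) with $\pi=\bar\pi$. The leading term is then $\Gamma$, the largest possible. The gap $\delta$ plays no role, and the exponent in the loss term is about $KH$. We show next that this exponential rate is optimal.

## 3 Long Horizons in the Stackelberg Setting

We now fix the game and let $\gamma\to1$. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend on the game but not on $\gamma$. Throughout this section we make two assumptions.

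- For each $(s,a)$, the distributions $\mu_1(\cdot\mid s,a)$ and $\mu_2(\cdot\mid s,a)$ have the same support.
- The game is *weakly communicating*. That is, the states of some closed set can all be reached from one another by suitable joint actions, and the other states are transient under every policy.

Let $g^+$ be the optimal average reward under $\mu_2$, and let $g^-=\limsup_{\gamma\to1}\max_sM(s)/H$. The helper has *leverage* if $g^-<g^+$. This says that $\mathscr P_2$ does not believe she can secure the best long-run reward alone.

**Theorem 2.** *If the helper has leverage, then $\mathrm{Adv}=\Gamma-O(1)$.*

### 3.1 The exact order of the shortfall

A stationary joint policy is *unichain* if it has one recurrent class. For a deterministic unichain $\pi$, let $g_i(\pi)$ be its average reward under $\mu_i$. Put
$$\ell_t=\log\frac{\mu_2(s_{t+1}\mid s_t,a_t)}{\mu_1(s_{t+1}\mid s_t,a_t)},$$
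with value $0$ on impossible transitions. Let $K_2(\pi)$ be the stationary mean of $\ell_t$ under $\mu_2$, and $K_1(\pi)$ that of $-\ell_t$ under $\mu_1$. Both are averages of relative entropies. They are both positive if the kernels differ at some $(s,\pi(s))$ with $s$ recurrent, and both zero otherwise.

**Definition 5** (Regular game). *The game is regular if the helper has leverage, every deterministic stationary joint policy is unichain, and the average-reward optimality equation for $\mu_1$ has a unique maximizing joint action in every state.*

In a regular game these maximizers form $\bar\pi$ for all $\gamma$ near one. Write $\bar g=g_2(\bar\pi)$ and $K=K_2(\bar\pi)$. For $\pi$ with $K_2(\pi)>0$, let
$$\eta(\pi)=\frac{g^+-g_2(\pi)}{K_2(\pi)}.$$
This is the price that $\mathscr P_2$ thinks she pays under $\pi$ for one unit of evidence. Let $\eta^*$ be its minimum over such deterministic stationary policies.

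**Theorem 3** (Optimal advantage). *In a regular game, $\mathrm{Adv}=\Gamma-L$, where $L$ behaves as follows as $\gamma\to1$.*

*(i) If $\bar g>g^-$, then $L=0$ for all $\gamma$ near one.*

*(ii) If $\bar g<g^-$ and $K>0$, then*
$$L=\Theta\big(H^{1+\beta}e^{-\kappa H}\big),\qquad \kappa=K\log\frac{g^+-\bar g}{g^--\bar g},\qquad \beta=\frac{\eta^*}{\eta(\bar\pi)}\in[0,1].$$

*(iii) If $\bar g<g^-$ and $K=0$, then $L=\Theta(1)$.*

In case (ii), bound (2.2) gives $L=O(H^2e^{-\kappa H})$, so it is within a factor $O(H)$ of the truth. The order-optimal commitment adds one step: before conceding, it confirms the alarm using the policy with the cheapest evidence.

We do not determine the exact order on the boundary $\bar g=g^-$. There $N$ is bounded above by a constant and $G=\Theta(H)$. So if $K>0$, Theorem 1 shows that $L$ decays faster than any exponential in $H$.

**Corollary 2.** *Fix the state and action sets, with $|\mathcal A_1|\ge2$, and a non-constant reward. For Lebesgue-almost every $(\mu_1,\mu_2)$, the game is regular and there is $c>0$ such that $\mathrm{Adv}\ge\Gamma-e^{-cH}$ for all large $H$. If in addition $\bar g<g^-$, then $L=\Theta(He^{-\kappa H})$.*

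### 3.2 Unobserved actions

The commitments above react to the partner's actions. An exponentially small shortfall is possible without seeing them.

**Proposition 1.** *Suppose that the game is regular and that, for each $s$, the vectors $\mu_1(\cdot\mid s,\bar\pi(s))$ and $\mu_2(\cdot\mid s,\bar\pi_1(s),b)$, $b\in\mathcal A_2$, are linearly independent. Then there is $c>0$ such that, for all large $H$, some commitment $\pi_1$ depending only on the sequence of states has $u_1^{\rm St}(\pi_1)\ge\bar u-e^{-cH}$.*

The independence condition holds for almost all kernels when $|\mathcal A_2|<|\mathcal S|$.

## 4 An Example

We return to the car. Let $\mathcal S=\{0,1\}$ and $\rho(s)=s$. The helper drives *fast* or *slow*, and the passenger *defers* or *overrides*. The probability of moving to state 1 depends only on the joint action:

| | fast, defer | slow, defer | override |
|---|---|---|---|
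| $\mu_1$ | 0.9 | 0.6 | 0.5 |
| $\mu_2$ | 0.1 | 0.6 | 0.5 |

**Naive policy.** The naive helper drives fast and is always overridden. Hence $\Delta=0$ and $\Gamma=0.4\gamma H$.

**Markov policies.** Fix any Markov commitment, possibly randomized and time-dependent. Let $\Lambda_t$ be the passenger's optimal value in state 1 minus that in state 0 at time $t$. Her perceived probabilities lie in $[0.1,0.6]$, so $|\Lambda_t-1|\le\frac\gamma2|\Lambda_{t+1}|$. This gives $\sup_t|\Lambda_t|\le2$, and then $\Lambda_t\ge1-\gamma>0$.

She therefore maximizes her perceived chance of state 1, and defers only if *fast* has probability at most $0.2$. The true chance of state 1 is then at most $0.66$, so the gain over the naive policy is at most $0.16\gamma H$.

**The wager.** For the target $\bar\pi$ we have $N=0.4\gamma H$ and $G=0.5\gamma H$. Taking $f=\log(\mu_2/\mu_1)$ and $\psi=0$ gives $K=0.8\log9$ and $B=\log9$. Evaluating the formulas gives the following gains.

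| | $\gamma=0.95$ | $\gamma=0.99$ |
|---|---|---|
| $\Delta$, the ceiling of (2.1) | 0 | 0 |
| Any Markov commitment, at most | 3.04 | 15.84 |
| Theorem 1, at least | 5.96 | $39.6-2\cdot10^{-12}$ |
| Full advantage $\Gamma$ | 7.6 | 39.6 |

Theorem 3(ii) applies with $\kappa\approx0.392$ and $\beta=1$, so here the loss term of (2.2) is optimal up to a constant factor. If we delete the action *slow*, then $g^-=g^+$ and $L=0.4\gamma H$. Leverage therefore cannot be dropped from Theorem 2.

## 5 Conclusion

A wrong model makes the partner resist good policies, but it also makes her willing to accept wagers that she will lose. For a patient helper with leverage, the second effect cancels the first almost entirely, at a rate that we have determined. Since the reward is shared, the partner's true payoff rises too, and the threats are never carried out.

These results rely on a partner who understands the commitment and never revises her model. The exact rate remains open when actions are unobserved, and on the boundary $\bar g=g^-$.

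[^1]: If every transition possible under $\mu_1$ is possible under $\mu_2$, asking for optimality only at the start gives the same $u_1^{\rm St}$. Otherwise, the definition says that $\mathscr P_2$ keeps optimizing after an event she thought impossible, as she does in backwards induction.

[^2]: The cap at $\Delta$ is implicit in the original, whose proof uses a mixing weight in $[0,1]$.

# A Collected Proofs

We use Ville's inequality: a nonnegative supermartingale started at $1$ reaches $e^y$ with probability at most $e^{-y}$. We set $\gamma^\infty=0$.

### A.1 The general bound

*Proof of Theorem 1.* For (a), apply Lemma 1 to the plan that follows $\pi$ and never concedes.

For (b), put
$$h^*=\frac{K\log(G/N)}{\log(1/\gamma)}-B,$$
with $h^*=\infty$ if $N=0$. We must show that $u_1^*\ge u_1(\pi)-\gamma H^2e^{-h^*}$. Any two values of $u_1$ differ by at most $\gamma H$, so we may assume $h^*>0$. Fix $h\in(0,h^*)$. The plan follows $\pi$ and concedes at $\tau=\inf\{t:Z_t\ge h\}$, with $Z_t$ as in (2.3).

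*The partner's view.* Condition on any history at a time $t<\tau$. By Definition 4, $Z_n+\psi(s_n)-Kn$ is a $\mu_2$-submartingale up to $\tau$. The same definition, applied at a maximizer of $\psi$, gives $\max f>0$. Hence $0\le Z_n\le h+\max f$ for $n\le\tau$. Optional stopping at $\tau\wedge n$, with $n\to\infty$, yields
$$\mathbb E_2[\tau-t]\le(h+B)/K.\tag{A.1}$$
By Jensen's inequality and $h<h^*$, the plan's continuation value satisfies
$$V_2^\pi(s_t)+\mathbb E_2\big[\gamma^{\tau-t}(W-V_2^\pi)(s_\tau)\big]\ \ge\ V_2^\pi(s_t)+\gamma^{(h+B)/K}G\ >\ V_2^\pi(s_t)+N.$$
So Lemma 1 applies.

*The true payoff.* If $\tau\le t$, then for some $k<t$ the partial sums of $f$ started at time $k$ reach $h$. Their exponentials form a $\mu_1$-supermartingale, so $\mathbb P_1(\tau\le t)\le te^{-h}$. Therefore
$$\mathbb E_1\gamma^\tau=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_1(\tau\le t)\le\gamma He^{-h}.$$
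Play agrees with $\pi$ until $\tau$, so the payoff is at least $u_1(\pi)-H\,\mathbb E_1\gamma^\tau$. Let $h\uparrow h^*$. ∎

*Proof of Corollary 1.* Take stationary $\pi_1,\pi_1'$ and a deterministic stationary $\pi_2$. Let $P,P'$ be the resulting transition matrices under $\mu_i$, and $V,V'$ the values. Couple the helper's two actions optimally in each state. This shows that corresponding rows of $P$ and $P'$ are within total variation distance $\frac14\|\pi_1-\pi_1'\|_{\mu_i}$. The standard identity $V-V'=\gamma(I-\gamma P)^{-1}(P-P')V'$, with $0\le V'\le H$, gives
$$|u_i(\pi_1,\pi_2)-u_i(\pi_1',\pi_2)|\le\tfrac14\gamma H^2\|\pi_1-\pi_1'\|_{\mu_i}.\tag{A.2}$$
If $\delta=0$, the claimed bound is at most $0$ by (A.2), and there is nothing to prove.

Otherwise, take $\theta\in[0,1]$ with $\theta<2\delta/(\gamma H^2d_2)$, and consider the target $\pi=((1-\theta)\bar\pi_1+\theta\hat\pi_1,\hat\pi_2)$. By (A.2), $\hat\pi_2$ gives a strictly higher $u_2$ against $\pi_1$ than every other deterministic stationary policy. Changing it at a single state $s$ to an action $b$ changes $u_2$ by a nonnegative multiple of
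$$\rho(s)+\gamma\mu_2V_2^\pi(s,\pi_1,b)-V_2^\pi(s).$$
These quantities are therefore all negative. It follows that $V_2^\pi$ is the optimal value against $\pi_1$, so $V_2^\pi\ge M$ and $N<0$. Theorem 1(a) and (A.2) give $\mathrm{Adv}\ge\Delta-\frac14(1-\theta)\gamma H^2d_1$. Take the supremum over $\theta$. ∎

### A.2 Bounded shortfall

From now on, $C$ denotes a positive constant that may change from line to line. Let $Y_t=\sum_{n<t}\ell_n$, and let $\bar\ell$ be a bound on $|\ell_n|$. Then $e^{Y_t}$ is a $\mu_1$-martingale and $e^{-Y_t}$ is a $\mu_2$-martingale.

We use the following standard facts about finite MDPs [Puterman, 1994, Chapters 8–9].

- In a weakly communicating MDP with reward $\xi(s,a)$, the optimal average reward $g$ does not depend on the state, and $g+\phi(s)=\max_a[\xi(s,a)+\mu\phi(s,a)]$ has a solution $\phi$. The optimal discounted value is $Hg+O(1)$.
- Some deterministic unichain policy attains $g$. To obtain one, keep one recurrent class of an optimal policy and direct all other states towards it.
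- For a unichain policy $\pi$ and a function $\xi_t=\xi(s_t,a_t,s_{t+1})$ with stationary mean $\bar\xi$, the Poisson equation $\mathbb E^\pi[\xi_0+\phi(s_1)\mid s_0=s]=\bar\xi+\phi(s)$ has a solution, unique up to an additive constant. As $\gamma\to1$, the expected discounted sum of $\xi_t-\bar\xi$ converges to such a solution.

The Poisson equation and summation by parts give, for a stopping time $\nu$,
$$\Big|\mathbb E^\pi\sum_{t<\nu}\lambda^t(\xi_t-\bar\xi)\Big|=\Big|\mathbb E^\pi\sum_{t<\nu}\lambda^t\big(\phi(s_t)-\phi(s_{t+1})\big)\Big|\le\operatorname{sp}\phi.\tag{A.3}$$
This holds for $0<\lambda<1$, and for $\lambda=1$ if $\mathbb E\nu<\infty$.

Suppose that $K_2(\pi)>0$. The Poisson equation for $\ell$ shows that $\pi$ has evidence $(K_2(\pi),B)$ with $B$ independent of $\gamma$. Applying (A.3) to truncated hitting times shows that, under $\pi$, from any state and for $y\ge0$,
$$\mathbb E_1\inf\{t:Y_t\le-1\}\le C,\qquad \mathbb E_2\inf\{t:Y_t\ge y\}\le C(1+y).\tag{A.4}$$

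*Proof of Theorem 2.* Let $p$ and $q$ be deterministic unichain policies with optimal average reward under $\mu_1$ and $\mu_2$, respectively. Both $\bar u$ and $u_1(p)$ equal $Hg_1(p)+O(1)$, so $\Delta_p=\Gamma-O(1)$. For the target $p$,
$$N\le H(g^--g_2(p))+o(H),\qquad G=H(g^+-g_2(p))+O(1).$$
If $g_2(p)>g^-$, Theorem 1(a) finishes the proof. If $g_2(p)\le g^-$ and $K_2(p)>0$, then $\limsup N/G<1$, and Theorem 1 gives $\mathrm{Adv}\ge\Delta_p-o(1)$.

It remains to treat $g_2(p)\le g^-$ and $K_2(p)=0$. Here $K_2(q)>0$, since otherwise
$$g_2(p)=g_1(p)\ge g_1(q)=g_2(q)=g^+>g^-.$$
Let $T=\lfloor H(g^+-g^-)/3\rfloor$. The plan never concedes and repeats a cycle of two phases. It plays $p$ for $T$ steps. It then plays $q$ until the sum of $\ell_t$ over this phase is at most $-1$.

Under $\mu_2$, each new $q$-phase ends with probability at most $1/e$. From any history, counting the current phase, the expected number of remaining $p$-phases is therefore less than 2, and that of $q$-phases is less than 3. Each $p$-phase contributes at most $T$ to the expected discounted sum of $g^+-\rho(s_t)$. Each $q$-phase contributes at most $C$, by (A.3). The plan's value is thus always at least $Hg^+-2T-C$. This exceeds $1+\max M$ for large $H$, so Lemma 1 applies.

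Under $\mu_1$, each cycle contributes at most $C$ to the expected sum of $g_1(p)-\rho(s_t)$, discounted from the start of the cycle. This follows from (A.3) for the $p$-phase and (A.4) for the $q$-phase. Cycle $j=0,1,\dots$ starts no earlier than time $jT$. Hence $L\le C+C/(1-\gamma^T)=O(1)$. ∎

### A.3 The exact order

Assume that the game is regular. Randomized stationary joint policies are then unichain too. Their Poisson solutions, normalized to vanish at a fixed state, depend continuously on the policy. By compactness and (A.3), $|V_2^\pi-Hg_2(\pi)|\le C$ uniformly over stationary $\pi$. Taking the min-max and the maximum gives
$$M=Hg^-+O(1),\qquad W=Hg^++O(1),\qquad V_2^{\bar\pi}=H\bar g+O(1).\tag{A.5}$$

Let $\bar\pi$ be the policy of unique maximizers from Definition 5. The function $V_1^{\bar\pi}-Hg_1(\bar\pi)$ converges, up to a constant, to the solution of the optimality equation. So for large $H$ and every $a\ne\bar\pi(s)$, the gap $V_1^{\bar\pi}(s)-\rho(s)-\gamma\mu_1V_1^{\bar\pi}(s,a)$ lies between two positive constants. For $a=\bar\pi(s)$ it is zero. Summing these gaps along the play of any joint policy $\pi$ gives
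$$J/C\le\bar u-u_1(\pi)\le CJ,\qquad J=\mathbb E_1^\pi\sum_t\gamma^tD_t,\qquad D_t=\mathbb 1\{a_t\ne\bar\pi(s_t)\}.\tag{A.6}$$

In Lemmas 2–4 we assume case (ii). Write $\bar\eta=\eta(\bar\pi)$ and $r=e^{-\kappa/K}$, so that
$$\bar\eta K=g^+-\bar g,\qquad r\bar\eta K=g^--\bar g,\qquad \beta\bar\eta=\eta^*.\tag{A.7}$$
Lemmas 2 and 3 each involve a constant $x>0$. Until $x$ is fixed, the other constants do not depend on it, provided that $H$ is large enough in terms of $x$.

**Lemma 2.** $L=O(H^{1+\beta}e^{-\kappa H})$.

*Proof.* Let $\pi^e$ attain $\eta^*$, and put $h=\kappa H-\beta\log H-x$. The plan has two kinds of phases, and starts in pursuit with $Z=0$.

- *Pursuit.* Play $\bar\pi$ and update $Z\leftarrow\max\{0,Z+\ell_t\}$. When $Z\ge h$, start a trial.
- *Trial.* Play $\pi^e$ until the sum of $\ell_t$ over this trial leaves $(-1,\log H)$. If it leaves at the top, concede. Otherwise resume pursuit with $Z=h-1$.

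*The partner's view during a trial.* Define the *deficit* of a history as $Hg^+$ minus the plan's continuation value under $\mu_2$. Let $X$ be the largest deficit at the start of a trial, over all states. We claim that
$$X\le\eta^*\log H+C.\tag{A.8}$$
We may assume $X>0$. Consider a trial started at a maximizing state. Its length $\nu$ has finite mean by (A.4). By Ville's inequality, it leaves at the top with probability $\alpha\ge1-1/e$. Applying (A.3) to $\ell$ gives $K_2(\pi^e)\,\mathbb E_2\nu\le\alpha\log H+C$. Applying it to $\rho$ then gives
$$\mathbb E_2\sum_{t<\nu}\gamma^t(g^+-\rho(s_t))\le(g^+-g_2(\pi^e))\,\mathbb E_2\nu+C\le\alpha\eta^*\log H+C.$$
After an exit at the top, the deficit is at most $C$ by (A.5). After an exit at the bottom, the next trial starts within $C$ expected steps by (A.4), so the deficit is at most $X+C$. Hence $X\le\alpha\eta^*\log H+(1-\alpha)X+C$, which proves (A.8).

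By (A.4) and (A.8), the deficit at any history inside a trial is $O(\log H)$. The plan's value there exceeds $1+\max M$ for large $H$.

*The partner's view during pursuit.* By (A.1), the next trial starts within $(h+B)/K$ expected steps. Since $\log(1/\gamma)=1/H+O(H^{-2})$,
$$\gamma^{(h+B)/K}\ge r\Big(1+\frac{\beta\log H+x-C}{KH}\Big).$$
Use Jensen's inequality as in the proof of Theorem 1, together with (A.5), (A.7) and (A.8). The plan's value is at least
$$H\bar g-C+r\Big(1+\frac{\beta\log H+x-C}{KH}\Big)\big(\bar\eta KH-\eta^*\log H-C\big)\ \ge\ Hg^-+r\bar\eta x-C.$$
The terms of order $\log H$ cancel because $\beta\bar\eta=\eta^*$. Fix $x$ so large that the right side exceeds $1+\max M$. Lemma 1 now applies.

*The true payoff.* Under $\mu_1$, a trial has expected length at most $C$, by (A.4). It ends in concession with probability at most $1/H$, by Ville's inequality. So $J\le C\,\mathbb E_1\sum_t\gamma^tI_t$, where $I_t$ indicates that a trial starts at time $t$.

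Put $R_t=e^{Z_t}$ during pursuit and $R_t=e^{h-1}$ at all other times. During pursuit,
$$R_{t+1}+(e^h-e^{h-1})I_{t+1}\le e^{\max\{0,Z_t+\ell_t\}}\le1+R_te^{\ell_t}.$$
At other times, $R_{t+1}=R_t$ and $I_{t+1}=0$. Thus
$$(e^h-e^{h-1})\,\mathbb E_1I_{t+1}\le1+\mathbb E_1R_t-\mathbb E_1R_{t+1}.$$
Multiply by $\gamma^{t+1}$ and sum over $t$. Since $R_0=1$ and $R_t\ge0$, the right side sums to at most $H+1$. So $J\le CHe^{-h}$, and (A.6) completes the proof. ∎

For the lower bound, we first show that any play acceptable to $\mathscr P_2$ must sometimes depart from $\bar\pi$ before the evidence passes a certain level. Put
$$h=\kappa H+x,\qquad h_1=h-\beta\log H,\qquad h_2=h_1+\log H,\qquad w(y)=\mathbb 1\{y<h_1\}+\frac{(h_2-y)_+}{H}.$$

**Lemma 3.** *There is a constant $x$ such that, for all large $H$, every joint policy $\pi$ and starting state $s_0$ with $V_2^\pi(s_0)\ge M(s_0)$ satisfy*
$$\mathbb E_2^\pi\sum_t\gamma^tD_t\,w(Y_t)\ge1.$$

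*Proof.* Let $k(s,a)=\mathbb E_2[\ell_t\mid s_t=s,a_t=a]$. Choose functions $\phi,\chi_1,\chi_2$ on states, independent of $\gamma$, such that
$$\begin{aligned}\rho+\mu_2\phi-\phi&=\bar g&&\text{at every }(s,\bar\pi(s)),\\ \rho+\bar\eta k+\mu_2\chi_1-\chi_1&=g^+&&\text{at every }(s,\bar\pi(s)),\\ \rho+\eta^*k+\mu_2\chi_2-\chi_2&\le g^+&&\text{at every }(s,a).\end{aligned}$$
The first two are Poisson equations, by (A.7). The third follows from the optimality equation for the reward $\rho+\eta^*k$. Indeed, the definition of $\eta^*$ gives $g_2(\pi')+\eta^*K_2(\pi')\le g^+$ for every deterministic stationary $\pi'$.

Set $(\eta_1,z_1)=(\bar\eta,\,e^{(y-h)/(KH)})$ and $(\eta_2,z_2)=(\eta^*,\,e^{(y-h_2)/(KH)})$. For $j=1,2$, define
$$F_j(s,y)=Hg^+-\eta_jKH(1-z_j)+z_j\chi_j(s)+(1-z_j)\phi(s).$$
Suppose that $z_j\le1$. Replacing $y$ by $y+\ell$ turns $z_j$ into $z_j+z_j\ell/(KH)+O(H^{-2})$. So, conditionally on $(s,a)$,
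$$\mathbb E_2F_j(s',y+\ell)=Hg^+-\eta_jKH(1-z_j)+z_j(\eta_jk+\mu_2\chi_j)+(1-z_j)\mu_2\phi+O(1/H).$$
Since $\gamma=1-1/H$, it follows that
$$\begin{aligned}\rho(s)+\gamma\,\mathbb E_2F_j(s',y+\ell)-F_j(s,y)={}&z_j\big[\rho+\eta_jk+\mu_2\chi_j-\chi_j-g^+\big]\\&+(1-z_j)\big[\rho+\mu_2\phi-\phi-g^++\eta_jK\big]+O(1/H).\end{aligned}\tag{A.9}$$
Both brackets are bounded. We consider two ranges.

- If $j=1$ and $y<h_1$, both brackets vanish when $a=\bar\pi(s)$.
- If $j=2$ and $y<h_2$, the first bracket is nonpositive for every $a$. The second equals $(\eta^*-\bar\eta)K\le0$ when $a=\bar\pi(s)$. Also, $1-z_2\le(h_2-y)/(KH)$.

In both ranges, (A.9) is at most $C\,\mathbb 1\{a\ne\bar\pi(s)\}\,w(y)+C/H$.

Let $\tau_j=\inf\{t:Y_t\ge h_j\}$. For large $H$ we have $\tau_1>0$, and $\tau_1<\tau_2$ whenever $\tau_1$ is finite. Define the bounded process
$$\Phi_t=\begin{cases}F_1(s_t,Y_t),&t<\tau_1,\\ F_2(s_t,Y_t),&\tau_1\le t<\tau_2,\\ W(s_t),&t\ge\tau_2.\end{cases}$$
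Each of the two changes of formula alters $\Phi$ by $O(1)$. To see this, note that $Y_{\tau_j}\in[h_j,h_j+\bar\ell]$, and that $KH(1-e^{-v/(KH)})=v+o(1)$ for $|v|=O(\log H)$. At $\tau_1$ this gives $F_1=Hg^+-\bar\eta\beta\log H+O(1)$ and $F_2=Hg^+-\eta^*\log H+O(1)$, and these agree up to $O(1)$ by (A.7). At $\tau_2$, both $F_2$ and $W$ equal $Hg^++O(1)$.

Finally, $\rho+\gamma\mu_2W\le W$ for every action. Telescoping gives
$$V_2^\pi(s_0)=\Phi_0+\mathbb E_2\sum_t\gamma^t\big(\rho(s_t)+\gamma\Phi_{t+1}-\Phi_t\big)\le\Phi_0+C+C\,\mathbb E_2\sum_t\gamma^tD_tw(Y_t).$$
For $KH\ge x$, by (A.7),
$$\Phi_0=H\bar g+r\bar\eta KHe^{-x/(KH)}+O(1)\le Hg^--\tfrac12r\bar\eta x+C.$$
On the other hand, $V_2^\pi(s_0)\ge M(s_0)\ge Hg^--C$. The claim follows once $x$ is large enough. ∎

The partner must be satisfied after every history, and not only at the start. This gives a further factor $H$.

**Lemma 4.** $L=\Omega(H^{1+\beta}e^{-\kappa H})$.

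*Proof.* Fix any commitment and any response. After every history, the response is worth at least $M$ to $\mathscr P_2$, so Lemma 3 applies to the continuation. We apply it at the times
$$t_0=0,\qquad t_{j+1}=\inf\{t>t_j:Y_t\le Y_{t_j}-1\}.$$
Given the history at $t_j$, the likelihood ratio of $\mu_2$ to $\mu_1$ for the play up to $(s_t,a_t)$ is $e^{Y_t-Y_{t_j}}$. Hence, on $\{t_j<\infty\}$,
$$\gamma^{t_j}\le\mathbb E_1\Big[\sum_{t\ge t_j}\gamma^tD_t\,e^{Y_t-Y_{t_j}}\,w(Y_t-Y_{t_j})\ \Big|\ \text{history at }t_j\Big].$$
For fixed $t$, the numbers $Y_t-Y_{t_j}$ with $t_j\le t$ are at least $1$ apart. Over any such set of numbers $y$,
$$\sum_ye^yw(y)\le\sum_{n\ge0}\Big(e^{h_1-n}+\frac{(n+1)e^{h_2-n}}H\Big)\le Ce^{h_1}.$$
Taking expectations and summing over $j$ gives
$$\mathbb E_1\sum_j\gamma^{t_j}\le Ce^{h_1}J.\tag{A.10}$$

To bound the left side from below, let $n_t=|\{j:t_j\le t\}|$. By the definition of the $t_j$, we have $-Y_t\le(1+\bar\ell)n_t$. Thus
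$$\sum_j\gamma^{t_j}=(1-\gamma)\sum_t\gamma^tn_t\ge-\frac{1-\gamma}{1+\bar\ell}\sum_t\gamma^tY_t=\frac{\gamma}{1+\bar\ell}\sum_t\gamma^t(-\ell_t).$$
Let $\psi$ solve the Poisson equation for $-\ell$ under $\bar\pi$ and $\mu_1$. For every action,
$$\mathbb E_1\big[-\ell_t+\psi(s_{t+1})-\psi(s_t)\mid s_t,a_t\big]\ge K_1(\bar\pi)-CD_t.$$
Summing by parts gives $\mathbb E_1\sum_t\gamma^t(-\ell_t)\ge K_1(\bar\pi)H-CJ-C$. With (A.10), we obtain
$$K_1(\bar\pi)H-C\le C(1+e^{h_1})J.$$
Since $K_1(\bar\pi)>0$, this gives $J\ge He^{-h_1}/C$ for large $H$. Now use (A.6) and $He^{-h_1}=e^{-x}H^{1+\beta}e^{-\kappa H}$. ∎

*Proof of Theorem 3.* In case (i), (A.5) gives $N<0$ for the target $\bar\pi$ and large $H$, so Theorem 1(a) applies. Case (ii) is Lemmas 2 and 4.

In case (iii), the upper bound is Theorem 2. For the lower bound, fix any commitment and response, and let $\tau=\inf\{t:D_t=1\}$. From each starting state $s_0$, the response is worth at least $M(s_0)$ and at most $V_2^{\bar\pi}(s_0)+H\,\mathbb E_2\gamma^\tau$. By (A.5), $\mathbb E_2\gamma^\tau\ge2c$ for large $H$, where $c=(g^--\bar g)/4$.

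Because $K=0$, before $\tau$ we have $\ell_t=0$ except in the transient states of $\bar\pi$. The expected number of steps spent there before $\tau$ is bounded, so $\mathbb E_2\sum_{t<\tau}|\ell_t|\le C$. Markov's inequality gives $\mathbb P_2(\tau<\infty,\ Y_\tau>C/c)\le c$. Hence
$$J\ge\mathbb E_1\gamma^\tau=\mathbb E_2\big[\gamma^\tau e^{-Y_\tau}\mathbb 1\{\tau<\infty\}\big]\ge ce^{-C/c},$$
and (A.6) completes the proof. ∎

### A.4 Generic games and unobserved actions

*Proof of Corollary 2.* For almost every pair of kernels, all entries are positive and the two kernels differ at every $(s,a)$. All deterministic stationary policies are then unichain, with $K_2(\pi)>0$.

Take two such policies with $\pi(s)\ne\pi'(s)$ at some state $s$. The difference of their average rewards is a rational function of the kernel. It is not identically zero: make every row uniform except row $(s,\pi(s))$, and tilt that row towards a state of maximal reward. So, almost everywhere, distinct policies have distinct average rewards under each kernel.

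Every selection of maximizers in the optimality equation is an optimal policy, so the maximizers are unique. Let $q$ be the unique optimal policy for $\mu_2$. Any deterministic stationary $\pi_1\ne q_1$ holds $\mathscr P_2$ to an average reward strictly below $g^+$, so the helper has leverage. The game is therefore regular. Also $K>0$ and $\eta^*=\eta(q)=0$. The claims follow from Theorem 3 with $\beta=0$, and from the remark after it when $\bar g=g^-$. ∎

*Proof of Proposition 1.* We use promised values [Abreu et al., 1990] under a rank condition like that of Fudenberg et al. [1994], and a drift estimate as in Hajek [1982].

By linear independence, there are functions $\zeta_s^\pm$ on states with
$$\mu_1\zeta_s^\pm(s,\bar\pi(s))=\pm3,\qquad \mu_2\zeta_s^\pm(s,\bar\pi_1(s),b)=-\mathbb 1\{b\ne\bar\pi_2(s)\}.$$
Put $m=H(g^++g^-)/2$ and $\omega=(g^+-g^-)/4$. Start from $v_0=m$ and update
$$v_{t+1}=\frac{v_t-\rho(s_t)}\gamma+\zeta_{s_t}^\pm(s_{t+1}),$$
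using the sign $+$ if $v_t<m$ and the sign $-$ otherwise. The helper plays $\bar\pi_1$ until $\tau=\inf\{t:|v_t-m|\ge\omega H\}$.

Before $\tau$ we have $v_t\in[0,H]$, so $|(v_t-\rho(s_t))/\gamma-v_t|\le2$ for $\gamma\ge\frac12$. The increments of $v_t$ are therefore bounded by a constant $C_0\ge1$. By (A.5), $M(s_\tau)\le v_\tau\le W(s_\tau)$ for large $H$. By continuity, there is a stationary mixture of $\pi_1^-$ and $\pi_1^+$ against which the optimal value of $\mathscr P_2$ from $s_\tau$ is exactly $v_\tau$. The helper plays this mixture from $\tau$ on. The whole commitment depends only on states.

Before $\tau$, the quantity $\rho(s_t)+\gamma\,\mathbb E_2v_{t+1}$ equals $v_t$ if $\mathscr P_2$ plays $\bar\pi_2(s_t)$, and $v_t-\gamma$ otherwise. As in Lemma 1, $v_t$ is her optimal value, and every response follows $\bar\pi_2$ until $\tau$.

Under $\mu_1$, the process $v_t$ drifts towards $m$ by at least $1$ per step before $\tau$. Put $\lambda=C_0^{-2}$ and $Q_t=e^{\lambda|v_t-m|}$. If $|v_t-m|\ge C_0$, the conditional mean of $Q_{t+1}$ is at most $Q_t(1-\lambda+\lambda^2C_0^2)=Q_t$. Otherwise $Q_{t+1}\le e^2$. Hence $\mathbb E_1Q_{t\wedge\tau}\le1+e^2t$, and
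$$\mathbb P_1(\tau\le t)\le(1+e^2t)e^{-\lambda\omega H}.$$
The loss relative to $\bar u$ is at most $H\,\mathbb E_1\gamma^\tau=O(H^2e^{-\lambda\omega H})$, which proves the claim for any $c\in(0,\lambda\omega)$. ∎
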